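# Trading Sums for Products in Graph Neural Networks: Rank and Depth Bounds for Exact Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensorized graph neural networks aggregate a neighborhood by multiplying messages. Hua, Rabusseau and Tang showed that their CP layer can nevertheless compute the sum of $k$ vectors in $\mathbb R^F$ with rank $Fk$. We determine how far this can be improved for exact computation. Suppose that $L$ product-pooling layers with semialgebraic messages (e.g., ReLU networks of any size), followed by an arbitrary decoder, recover the sum on an open set. We prove that the largest rank is at least $Fk/(2L-1)$ and that the total rank is at least $\lceil F(k+1)/2\rceil$. On positive inputs, with rational messages that may depend on the sender's index, the first bound is attained whenever $2L-1$ divides $k$, and the second is attained for all $F$ and $k$ at a suitable depth. Thus $Fk$ is optimal for one layer, while depth saves a factor that tends to exactly two. The same bounds, with the same sharpness, hold for computing a product with sum pooling. Finally, one CP layer with identity activations that computes the mean for all neighborhood sizes up to $k$ needs rank $F\lfloor (k+1)^2/4\rfloor$, and $\lceil k/2\rceil$ more suffices.

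## 1 Introduction

A graph neural network (GNN) compresses the messages arriving at a node into one vector, usually by adding or averaging them [1]. The length of that vector limits what the node can learn about its neighbors. One way to compare two pooling operations is therefore to ask how long the vector must be for one of them to simulate the other.

Hua, Rabusseau and Tang [2] introduced the CP layer, which pools by a component-wise product, and the resulting tensorized GNN (tGNN). The length of the pooled vector is the *rank* of the layer. Their Theorem 2 shows that rank $Fk$ suffices for the sum and the mean of $k$ vectors in $\mathbb R^F$, so CP layers simulate classical GNNs on graphs of uniform degree. Their Theorem 3 shows that a random CP layer cannot be computed by one sum-pooling layer with linear messages.

The rank $Fk$ equals the dimension of the entire input, so this simulation compresses nothing. However, it uses neither non-linear activations nor depth. In a deep network a node can report back what it has pooled, and its neighbors can adapt their next messages. Tensor rank arguments do not apply to such a computation. How much can it save?

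In this paper, we answer this question for exact computation with semialgebraic messages. Non-linearities alone save nothing. With depth, a channel in the last layer accounts for at most one input coordinate, and a channel in an earlier layer for at most two. Explicit networks achieve these rates.

**Summary of Contributions.** We prove lower bounds for simulating sums by products, and products by sums, at every depth (Theorem 1). We give constructions on positive inputs, with index-dependent messages, that match the total rank exactly and the rank per layer up to rounding (Theorem 2). We transfer the bounds to GNNs on regular graphs (Theorem 3) and to the simulation of random CP layers with injective activations (Theorem 4). Lastly, we show that dropping the uniform degree assumption makes the rank of the mean quadratic in $k$ for one CP layer with identity activations (Theorem 5).

## 2 Preliminaries

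### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, and $\odot$ for the component-wise product. The input is $X=(\mathbf x_1,\dots,\mathbf x_k)\in(\mathbb R^F)^k$. It is *positive* if all its coordinates are positive. Logarithms and absolute values act component-wise.

### 2.2 Semialgebraic Maps

A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial equalities and inequalities. Examples are polynomials, rational functions, roots, ReLU, hard tanh, finite lookup tables, and their compositions. A *Nash* map is semialgebraic and real analytic.

We use the following standard facts [3].

- A semialgebraic map on a nonempty open set is Nash on some open box.
- Derivatives of Nash maps are Nash.
- The inverse function theorem, and hence the constant rank theorem, holds for Nash maps. Near a point where its differential has maximal rank, a Nash map therefore has the form $(y,z)\mapsto(y,0)$ in suitable Nash coordinates.

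### 2.3 Graph Neural Networks and CP Layers

A CP layer [2] of rank $R$ has parameters $\mathbf M\in\mathbb R^{d\times R}$ and affine forms $\ell_r(\mathbf x)=b_r+\mathbf w_r\cdot\mathbf x$ for $r\in[R]$. With $\ell=(\ell_1,\dots,\ell_R)$ and component-wise activations $\sigma,\sigma'$, it computes
$$f_{CP}(X)=\sigma'\big(\mathbf M\,\sigma(\ell(\mathbf x_1)\odot\cdots\odot\ell(\mathbf x_k))\big).$$

More generally, a *product GNN* starts from the node features and applies layers
$$\mathbf h_v^{(l)}=\mathrm{UPDATE}^{(l)}\Big(\mathbf h_v^{(l-1)},\ \bigodot_{u\in\mathcal N(v)}\mathrm{MSG}^{(l)}\big(\mathbf h_u^{(l-1)},\mathbf h_v^{(l-1)},e_{uv}\big)\Big),\tag{1}$$
where messages lie in $\mathbb R^{R_l}$, the $e_{uv}$ are edge labels, and hidden dimensions are unrestricted. Our neighborhoods $\mathcal N(v)$ exclude $v$, since a self-loop factor can be absorbed into UPDATE. Stacks of CP layers are product GNNs. The additional sum branch used in the experiments of [2] is not part of this model.

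## 3 Meaning of Depth for Pooling

Three positive numbers already show why depth helps. One layer needs three products to recover their sum, as we will prove. Two layers can instead pool
$$a_1=\frac1{x_1}\cdot x_2\cdot x_3,\qquad a_2=\frac{x_2+a_1}{a_1}\cdot(x_3+a_1).$$
Each factor depends on one input and on values pooled earlier. Expanding gives $a_2-a_1=x_1+x_2+x_3$.

The reverse direction is similar. After pooling $a_1=\sum_i x_i$ and then $a_2=\sum_i(x_i^3/3-a_1x_i^2/2)$, we obtain $x_1x_2x_3=a_2+a_1^3/6$.

Both savings can be iterated. We will see that they approach a factor of two, and that mixing different features never does better than that.

## 4 Product and Sum Networks

### 4.1 Motivation and Method

We isolate the computation at one receiving node. Only the pooled channels are counted, and computation within a node is free.

**Definition 1.** A *product network* with ranks $R_1,\dots,R_L$ consists of semialgebraic *messages* $q_i^{(l)}$ with values in $\mathbb R^{R_l}$. It computes
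$$\mathbf a^{(l)}=\bigodot_{i=1}^k q_i^{(l)}\big(\mathbf x_i,\mathbf a^{(1)},\dots,\mathbf a^{(l-1)}\big),\qquad l\in[L].$$
A *sum network* uses $\sum$ in place of $\bigodot$. The *total rank* is $N=R_1+\dots+R_L$. Messages are *shared* if they do not depend on $i$. The network *determines* $f$ on $\Omega$ if $f=\Psi(\mathbf a^{(1)},\dots,\mathbf a^{(L)})$ on $\Omega$ for some function $\Psi$, on which we impose no condition.

For the lower bound we study a fiber, that is, a set of inputs with the same pooled values. It has dimension at least $Fk-N$ generically. Backpropagation gives linear relations between the differentials of the inputs and those of the logarithms of the messages. Wherever the coefficients of such a relation are constant, an algebraic function equals a combination of logarithms, which forces both to be constant. We freeze the coefficients for one output direction at a time, until the fiber has shrunk to a point, and count the dimensions lost.

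### 4.2 Theoretical Analysis

Our main result is the following. Proofs of all the theorems are in the appendix.

**Theorem 1.** *Suppose that, on a nonempty open subset of $(\mathbb R^F)^k$, a product network determines $\sum_i\mathbf x_i$, or a sum network determines $\bigodot_i\mathbf x_i$. Then*
$$2(R_1+\dots+R_{L-1})+R_L\ \ge\ Fk\qquad\text{and}\qquad 2(R_1+\dots+R_L)\ \ge\ F(k+1).\tag{2}$$

Taking $L=1$ shows that the rank $Fk$ of [2] is optimal for the sum and the mean, for all activations $\sigma,\sigma'$. It remains optimal if the layer is preceded by a semialgebraic encoder and followed by any function.

The theorem also covers networks in which some of the counted channels pool by max or min. On a smaller open set, each extremum is attained by a fixed node, and the other nodes' messages can be replaced by the neutral element. In particular, it applies to computing products with the mixture of moments and extrema used in PNA [4].

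The next theorem shows that (2) is sharp.

**Theorem 2.** *Let $F,k,L\ge1$ and $m=\lceil k/(2L-1)\rceil$.*

1. *An $L$-layer product network with rational messages and all ranks $Fm$ determines the sum on positive inputs. With ranks at most $F(m+1)$, each message can be taken affine in $\mathbf x_i$.*
2. *An $L$-layer sum network with shared polynomial messages and all ranks $Fm$ determines the product on all inputs.*
3. *For each of the two tasks, some network with rational messages and total rank $\lceil F(k+1)/2\rceil$ succeeds on positive inputs.*

Consequently, on positive inputs **the minimum total rank is exactly $\lceil F(k+1)/2\rceil$ in both directions**. The minimum common rank of $L$ layers lies between $\lceil Fk/(2L-1)\rceil$ and $F\lceil k/(2L-1)\rceil$. These values agree when $F=1$ or when $2L-1$ divides $k$. For the sum, any bounded input domain can be made positive by a translation.

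Parts 1 and 3 use the sender's index. On a compact set of positive inputs with pairwise distinct $\mathbf x_i$, one extra layer of rank one makes the messages shared. Partition a bounding box into finitely many cells so small that no two $\mathbf x_i$ share a cell. Label the cells by distinct primes (by distinct powers of two for sum networks), and pool the labels. The result reveals the occupied cells, so each node can use the position of its cell among them as its index.

We now return to graphs.

**Theorem 3.** *Consider a product GNN (1) in which all maps, except possibly the last UPDATE, are semialgebraic. If it outputs the sum or the mean of the neighbors' features at every node of every $k$-regular graph with positive features, then its ranks satisfy (2). This holds even if the edge labels number the neighbors of each node from $1$ to $k$. With such labels, product GNNs achieve the ranks in parts 1 and 3 of Theorem 2.*

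Theorem 1 also gives a quantitative counterpart to Theorem 3 of [2] that allows non-linear messages and any depth.

**Theorem 4.** *Draw the parameters of a CP layer with rank $R$, output dimension $d$ and injective activations from a distribution with a density. Let $\rho=\min(F,R,d)$ and $k'=k-\lceil\max(R-d,0)/F\rceil$, and assume $k'\ge1$. With probability one, every sum network that determines $f_{CP}$ on $(\mathbb R^F)^k$ satisfies (2) with $(\rho,k')$ in place of $(F,k)$.*

For example, if $R\le\min(F,d)$, then $R$ product channels cost at least $R(k+1)/2$ sum channels. Each pooling operation is thus expensive for the other to simulate exactly, which supports the decision in [2] to use both.

Finally, Theorem 2 of [2] assumes uniform degree. The next result gives the cost of removing this assumption for a single layer with identity activations, the type of layer used in its proof.

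**Theorem 5.** *Let $R^*$ be the least rank of a CP layer with identity activations that computes the mean of $n$ vectors in $\mathbb R^F$ for every $n\in[k]$. Then*
$$F\left\lfloor\frac{(k+1)^2}4\right\rfloor\ \le\ R^*\ \le\ F\left\lfloor\frac{(k+1)^2}4\right\rfloor+\left\lceil\frac k2\right\rceil .$$

## 5 Related Work and Discussion

**Aggregation and Set Functions.** Wagstaff et al. [5] and Syed, Nambiar and Siegel [6] bound the width that one sum-pooling layer needs to be universal. The bound in [6] is $F(k-1)$. These results allow continuous messages and approximation, but concern one layer and specially constructed targets. Our targets are the pooling operations themselves, at any depth. Labeling nodes by disjoint cells is a standard device that also appears in [6]. Rosenbluth, Toenshoff and Grohe [7] compare sum, mean and max GNNs uniformly over graph sizes.

**Tensor Rank.** For one layer with identity activations, optimality of $Fk$ is a question about W-type tensors, and we claim no novelty for that case. For $F=1$ it is the Waring rank of $x^{k-1}y$ [8], and higher-dimensional versions are studied in [9]. Arefin et al. [10] use the same Waring rank to separate tied from untied MLP blocks. These methods do not handle arbitrary decoders or adaptive messages. The lower bound in Theorem 5 is a matrix-valued version of the Hilbert function argument of [8, 11, 12]. Its upper bound combines Gaussian quadrature with the Euler–Jacobi identity.

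**Communication over the Reals.** The idea of fixing a transcript and using second derivatives goes back to Abelson [13]. See [14, 15] for algebraic communication complexity. In those two-party models each transmitted number comes from one party. Here all $k$ parties contribute to every channel, and smoothness alone cannot give a bound above $F$. The additional ingredient is Liouville's classical principle that logarithms cannot combine into a non-constant algebraic function [16]. The factor of two is reminiscent of Motzkin's preconditioning of polynomials [17, §4.6.4], and our construction for even $k$ borrows the two-way exchange of network coding [18]. To our knowledge, the bounds (2) and their sharpness are new.

**Scope.** Both exactness and a restriction on the messages are necessary in Theorem 1. Rank $F$ approximates the sum on bounded sets through the messages $\mathbf 1+\varepsilon\mathbf x$, and determines it exactly through $\exp(\mathbf x)$. Accordingly, Theorems 1 and 3 allow tanh after the last pooling step, but not before it.

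## 6 Conclusion and Future Work

With semialgebraic, index-dependent messages and positive inputs, sums and products simulate each other exactly at total rank $Fk$ in one layer and $\lceil F(k+1)/2\rceil$ in many. Neither value can be lowered.

Two questions remain. We do not know whether the optimal total rank can be attained by shared messages on all positive inputs, including nearly coincident ones. We also do not know whether plain stacks of CP layers, without edge labels or receiver-dependent messages, realize any of the saving.

## A Proof of Theorem 1

We need two lemmas. The first removes regularity problems with the messages and the decoder.

**Lemma 1.** *Let $\pi,\mu$ be semialgebraic maps on a nonempty open set $U$, with $\mu$ constant on the fibers of $\pi$. On some nonempty open $U'\subseteq U$ we have $\mu=\tilde\mu\circ\pi$, where $\tilde\mu$ is Nash on an open set containing $\pi(U')$.*

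*Proof.* Shrink $U$ so that both maps are Nash and $\pi(y,z)=(y,0)$ in Nash coordinates on boxes centered at the origin. Put $\tilde\mu(y,y')=\mu(y,0)$. ∎

The second is Liouville's principle.

**Lemma 2.** *Let $u,p_1,\dots,p_n$ be Nash functions on a box, with every $p_r$ nowhere zero, and let $\gamma_r\in\mathbb R$. If $u-\sum_r\gamma_r\log|p_r|$ is constant, then $u$ is constant.*

*Proof.* Restrict to any line segment, with parameter $t$. The restricted functions generate a finite extension of $\mathbb C(t)$, which is the field of meromorphic functions of a compact Riemann surface. On this surface $du=\sum_r\gamma_r\,dp_r/p_r$. The right side has at most simple poles, whereas a pole of $u$ would be a pole of $du$ of order at least two. Hence $u$ has no poles and is constant. ∎

*Proof of Theorem 1.* Put $N'=N-R_L$. The inequalities (2) are equivalent to
$$Fk-N\le N'\qquad\text{and}\qquad Fk-N\le N-F.\tag{3}$$
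List the scalar channels in layer order as $a=(a_1,\dots,a_N)$. We work on a connected open semialgebraic set $U$ of inputs, which we shrink finitely many times.

**Step 1: normalization.** Shrink $U$ so that $a$ is Nash and every prefix $(a_1,\dots,a_r)$ has a differential of constant rank. Call channel $r$ *essential* if this rank increases at $r$. The essential channels have independent differentials, so after shrinking they are part of a Nash coordinate system that identifies $U$ with a box.

The differential of any other channel lies in the span of the differentials of the preceding essential channels. On the box, that channel is therefore a Nash function of them. Delete it, and substitute this function into later messages and into the decoder. No $R_l$ increases, so it suffices to prove (2) for the reduced network, in which empty layers are allowed. We may thus assume that $a$ is a submersion.

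Shrink further so that no channel and no input coordinate vanishes. In a product network, no message component then vanishes. Apply Lemma 1 to each message, with $\pi$ its tuple of arguments, and to the target, with $\pi=a$. We may now assume that the messages and the decoder are Nash near the arguments that occur.

**Step 2: backpropagation.** Let $q_i(X)\in\mathbb R^N$ list all messages of node $i$. Define
$$(b,\ g_i,\ f_i)=\begin{cases}(\log|a|,\ \log|q_i|,\ \mathbf x_i)&\text{for a product network,}\\ (a,\ q_i,\ \log|\mathbf x_i|)&\text{for a sum network.}\end{cases}$$
Signs are constant on $U$. In both cases $b=\sum_i g_i$, and $\sum_i f_i=\Phi(b)$ for an analytic map $\Phi$.

By the chain rule,
$$dg_i=J_i\,d\mathbf x_i+A_i\,db,$$
where $(A_i)_{rt}=0$ unless channel $t$ lies in an earlier layer than channel $r$. The entries of $A_i$ are Nash functions of $X$. They are $\partial_{a_t}q_{i,r}$ for a sum network and $a_t\,\partial_{a_t}q_{i,r}/q_{i,r}$ for a product network.

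Hence $T=(I-\sum_iA_i)^{-1}$ is Nash, $T-I$ is also strictly block lower triangular, and $db=T\sum_iJ_i\,d\mathbf x_i$. Since $f_i$ depends only on $\mathbf x_i$, comparing coefficients of $d\mathbf x_i$ in $\sum_i df_i=\Phi'(b)\,db$ gives
$$df_i=\Phi'(b)\,TJ_i\,d\mathbf x_i\qquad(i\in[k]).\tag{4}$$
In particular, $\Phi'(b)$ has rank $F$.

**Step 3: restriction to a fiber.** Let $Z$ be a connected coordinate patch in a fiber of $a$. It is a Nash manifold of dimension $Fk-N$. On $Z$ the matrix $B=\Phi'(b)$ is constant and $db=0$, so (4) becomes $df_i=BT\,dg_i$.

By Gaussian elimination, there are a basis $v_1,\dots,v_F$ of $\mathbb R^F$ and indices $r_1<\dots<r_F$ such that the last nonzero entry of $v_j^\top B$ is in position $r_j$. Define Nash maps $c_j:Z\to\mathbb R^N$ by $c_j^\top=v_j^\top BT$. Then on $Z$
$$v_j\cdot df_i=c_j\cdot dg_i\qquad(i\in[k],\ j\in[F]).\tag{5}$$

Let $H_r\subseteq\mathbb R^N$ be the span of the first $r$ coordinate vectors. By the triangular form of $T$, the $t$-th entry of $c_j$ equals the constant $(v_j^\top B)_t$ whenever $t\ge r_j$ or $t>N'$. Therefore
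$$c_j\in H_{r_j}\setminus H_{r_j-1},\qquad\text{and all first derivatives of }c_j\text{ lie in }H_{r_j-1}\cap H_{N'}.\tag{6}$$

**Step 4: freezing the coefficients.** Put $r_0=0$. We construct connected Nash submanifolds $Z=Z_0\supseteq\dots\supseteq Z_F$ and subspaces $E_j\subseteq H_{r_j}$ with the following properties, where $\delta_j=\dim Z-\dim Z_j$.

- **(a)** For every $i$, the functions $e\cdot g_i$ with $e\in E_j$, and $v_t\cdot f_i$ with $t\le j$, are constant on $Z_j$.
- **(b)** $\dim E_j=\delta_j+j$ and $\dim(E_j\cap H_{N'})\ge\delta_j$.

Start with $E_0=\{0\}$, and suppose that stage $j-1$ is complete. Let $\bar c$ be the orthogonal projection of $c_j$ onto $E_{j-1}^\perp$, viewed as a Nash map on $Z_{j-1}$. By (5) and (a),
$$v_j\cdot df_i=\bar c\cdot dg_i\quad\text{on }Z_{j-1}.\tag{7}$$

Let $s\ge0$ be the maximal rank of $d\bar c$. Near a point where it is attained, choose Nash coordinates $(y,z)$ on a box centered at the origin, with $y\in\mathbb R^s$, such that $\bar c=\bar c(y)$ and the vectors $\partial_{y_\alpha}\bar c$ are independent. Set $Z_j=\{y=0\}$, so that $\delta_j=\delta_{j-1}+s$. Define
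$$u_0=c_j(0,0),\qquad u_\alpha=\partial_{y_\alpha}c_j(0,0)\ \ (\alpha\in[s]),\qquad E_j=E_{j-1}+\operatorname{span}(u_0,\dots,u_s).$$

We first check (a). By (7), the function $v_j\cdot f_i-\bar c(0)\cdot g_i$ is constant on $Z_j$. One of its two terms is Nash, and the other is a real linear combination of logarithms of nonvanishing Nash functions. By Lemma 2, both terms are constant.

Next, (7) reads in coordinates as
$$v_j\cdot\partial_{y_\alpha}f_i=\bar c\cdot\partial_{y_\alpha}g_i,\qquad v_j\cdot\partial_{z_\beta}f_i=\bar c\cdot\partial_{z_\beta}g_i.$$
Differentiate the first identity in $z_\beta$ and the second in $y_\alpha$, and subtract. Since $\bar c$ does not depend on $z$, we obtain
$$\partial_{y_\alpha}\bar c\cdot\partial_{z_\beta}g_i=0.$$
Hence $\partial_{y_\alpha}\bar c(0)\cdot g_i$ is also constant on $Z_j$. The vectors $u_0$ and $u_\alpha$ differ from $\bar c(0)$ and $\partial_{y_\alpha}\bar c(0)$ by elements of $E_{j-1}$, so (a) follows.

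We now check (b). The vectors $u_1,\dots,u_s$ are independent modulo $E_{j-1}$, and by (6) they lie in $H_{r_j-1}\cap H_{N'}$. Moreover, $E_{j-1}\subseteq H_{r_j-1}$, while $u_0\in H_{r_j}\setminus H_{r_j-1}$. Thus $E_j\subseteq H_{r_j}$, its dimension grows by $s+1$, and the dimension of its intersection with $H_{N'}$ grows by at least $s$. This proves (b).

Finally, every $f_i$, and therefore every $\mathbf x_i$, is constant on $Z_F$. So $Z_F$ is a point and $\delta_F=Fk-N$. Property (b) gives $\delta_F\le N'$ and $\delta_F+F\le N$, which is (3). ∎

## B Proof of Theorem 2

In parts 1 and 2 we treat each feature separately, so the inputs are scalars. We pad them with constants equal to $1$ until there are $(2L-1)m$ of them. The messages of these virtual nodes are absorbed into those of node 1. Padding changes the sum by a known constant and leaves the product unchanged.

*Proof of part 1.* Split the inputs into $m$ groups. For a group $x_1,\dots,x_{2L-1}$, put $y_0=x_1$, and for $1\le l<L$ put
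$$a_l=\frac{x_{2l}\,x_{2l+1}}{y_{l-1}},\qquad y_l=\frac{(x_{2l}+a_l)(x_{2l+1}+a_l)}{a_l}.$$
Finally put $a_L=y_{L-1}$. All these quantities are positive.

Each $y_{l-1}$ is a product of affine functions of distinct inputs, with coefficients that are rational in earlier pooled values. Hence $a_l$ is a valid product channel in layer $l$, and $y_0,\dots,y_{L-2}$ never need to be pooled. Expanding gives
$$y_l=y_{l-1}+x_{2l}+x_{2l+1}+a_l.$$
The sum of the group is therefore $a_L-a_1-\dots-a_{L-1}$. This uses one channel per group, feature and layer.

For the affine version, note that a layer $l<L$ needs $m$ ratios $p_\gamma/y_\gamma$, one for each group $\gamma$. The $2m$ expressions $p_\gamma,y_\gamma$ are products of affine functions and involve pairwise disjoint sets of nodes. Pool instead the $m+1$ products
$$\prod_\gamma y_\gamma\qquad\text{and}\qquad p_\gamma\prod_{\gamma'\ne\gamma}y_{\gamma'}\quad(\gamma\in[m]).$$
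Each node contributes at most one affine factor to each product, and the required ratios are quotients of the pooled values. The messages of the last layer are already affine. ∎

*Proof of part 2.* After padding, $k=2n+m$ with $n=(L-1)m$. Let $p_j=\sum_ix_i^j$, and let $e_j$ be the elementary symmetric polynomials. Newton's identities state that
$$\sum_j e_jt^j=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}j\,p_jt^j\Big).$$
Write the exponent as $A+B$, where $A$ contains the terms with $j<n+m$. Since $2(n+m)>k$, the right side equals $e^A(1+B)$ modulo $t^{k+1}$. For $i\le n$, the coefficient of $t^i$ in $e^A$ is $e_i$. Hence, for a polynomial $Q$,
$$e_k=Q(p_1,\dots,p_{n+m-1})+\sum_{i=1}^k\ \sum_{j=n+m}^k\frac{(-1)^{j-1}}j\,e_{k-j}\,x_i^j.\tag{8}$$

The first $L-1$ layers pool $p_1,\dots,p_n$, and $e_0,\dots,e_n$ are polynomials in these values. The last layer pools $p_{n+1},\dots,p_{n+m-1}$ and the double sum in (8). These $m$ channels complete the determination of $e_k=\prod_ix_i$. ∎

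*Proof of part 3.* Parts 1 and 2 with $L=\lceil(k+1)/2\rceil$ have $m=1$, so one feature costs $\lceil(k+1)/2\rceil$ channels. This settles odd $k$.

For even $k$, pair up the features. For a pair $(j,j')$, first pool $x_{1,j}\,x_{2,j'}$ in a product network, or $x_{1,j}+x_{2,j'}$ in a sum network. From this one channel, node 2 recovers $x_{1,j}$ and node 1 recovers $x_{2,j'}$. Each of them combines the recovered value with its own value of the same feature, using the target operation.

Each of the two features is now held by $k-1$ nodes and costs $k/2$ channels, so the pair costs $k+1$. If $F$ is odd, the remaining feature costs $k/2+1$. The total is $\lceil F(k+1)/2\rceil$. ∎

## C Proof of Theorem 3

*Proof.* Take a $k$-regular graph $G$ with no cycle of length at most $L+1$, which exists by [19], and fix its edge labels. Choose a node $v$ with neighbors $u_1,\dots,u_k$. Let their features be $\mathbf x_1,\dots,\mathbf x_k$, and fix all other features. Let $\mathbf a^{(l)}$ be the vector pooled at $v$ in layer $l$.

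Induction on $l<L$ using (1) shows two things.

- The state $\mathbf h_v^{(l)}$ is a semialgebraic function of $\mathbf a^{(1)},\dots,\mathbf a^{(l)}$.
- For $w\ne v$, the state $\mathbf h_w^{(l)}$ is a semialgebraic function of these vectors and of those $\mathbf x_i$ for which $u_i$ is within distance $l$ of $w$ in $G-v$.

Distinct neighbors of $v$ are at distance at least $L$ in $G-v$. So the message from $u_i$ to $v$ in layer $l\le L$ depends only on $\mathbf x_i$ and $\mathbf a^{(1)},\dots,\mathbf a^{(l-1)}$. These messages form a product network that determines the sum on positive inputs, and Theorem 1 applies.

Conversely, suppose that $e_{uv}$ is the index of $u$ among the neighbors of $v$. Let every node store its input feature and all the vectors it has pooled. Then MSG can evaluate $q_{e_{uv}}^{(l)}$, so all nodes run the network of Theorem 2 simultaneously. ∎

## D Proof of Theorem 4

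*Proof.* With probability one, the following families are linearly independent: any at most $d$ columns of $\mathbf M$, any at most $F$ of the vectors $\mathbf w_r$, and any at most $F+1$ of the forms $\ell_r$.

Let $d'=\min(d,R)$. Split the last $R-d'$ forms into $k-k'$ groups of size at most $F$. The common zero set of a group is a nonempty affine subspace. None of $\ell_1,\dots,\ell_{d'}$ vanishes identically on it, since none lies in the span of the group. For each group, fix one input in this subspace at which all of $\ell_1,\dots,\ell_{d'}$ are nonzero.

The last $R-d'$ pooled products are now zero. The activations are injective and the first $d'$ columns of $\mathbf M$ are independent. Hence $f_{CP}$ determines $\prod_i\ell_r(\mathbf x_i)$ for every $r\le\rho$, where the product runs over the $k'$ free inputs.

Restrict each free input to a $\rho$-dimensional affine subspace on which $\ell_1,\dots,\ell_\rho$ are coordinates. Absorb the messages of the fixed inputs into those of a free one. We obtain a sum network that determines the component-wise product of $k'$ vectors in $\mathbb R^\rho$, and Theorem 1 applies. ∎

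## E Proof of Theorem 5

*Proof of the lower bound.* Let $\mathbf m_r$ be the columns of $\mathbf M$, so that for $n\in[k]$
$$\sum_r\mathbf m_r\prod_{i=1}^n(b_r+\mathbf w_r\cdot\mathbf x_i)=\frac1n\sum_{i=1}^n\mathbf x_i.$$
Choose $\mathbf u$ such that $z_r=\mathbf w_r\cdot\mathbf u$ is nonzero whenever $\mathbf w_r\ne0$. Take $n=\alpha+\beta+1$ and compare the parts that are linear in each of the first $\beta+1$ inputs and constant in the others. Setting $\mathbf x_2=\dots=\mathbf x_{\beta+1}=\mathbf u$ gives
$$\sum_r b_r^\alpha z_r^\beta\,\mathbf m_r\mathbf w_r^\top=\begin{cases}I_F/(\alpha+1)&\beta=0,\\0&\beta>0,\end{cases}\qquad\alpha+\beta\le k-1.\tag{9}$$
Channels with $\mathbf w_r=0$ do not contribute to (9), so discard them. Then $D=\operatorname{diag}(z_r)$ is invertible.

For $0\le t<k$, let $V_t$ be the span of the vectors $(b_r^\alpha z_r^\beta\,\mathbf w_r\cdot\mathbf e)_r$ with $\alpha+\beta\le t$ and $\mathbf e\in\mathbb R^F$. Put $V_{-1}=\{0\}$. Then $DV_{t-1}\subseteq V_t$. Consider the linear map
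$$\Lambda_t(y)=\Big(\sum_r b_r^{\,j}\,y_r\,\mathbf m_r\Big)_{0\le j\le k-1-t}.$$
By (9), it vanishes on $DV_{t-1}$, and it sends a generator with $\beta=0$ to $(\mathbf e/(\alpha+j+1))_j$. Square Hilbert matrices are invertible, so $\Lambda_t$ has rank $F\min(t+1,k-t)$ on $V_t$. Therefore
$$\dim V_t-\dim V_{t-1}\ \ge\ F\min(t+1,k-t).$$
Summing over $t$ gives $R\ge\dim V_{k-1}\ge F\lfloor(k+1)^2/4\rfloor$. ∎

*Proof of the upper bound.* Put $s=\lceil k/2\rceil$ and $s'=k+1-s$, so that $ss'=\lfloor(k+1)^2/4\rfloor$. Let $P_j$ be the Legendre polynomials on $[0,1]$, and let $\beta_1,\dots,\beta_s$ be the zeros of $g=P_s$. We use two classical facts [20, §§3.2–3.4].

- Gaussian quadrature at the $\beta_j$ is exact up to degree $2s-1$. Its weights $\omega_j$ are proportional to $1/(g'P_{s-1})(\beta_j)$, and also to $1/(g'P_{s+1})(\beta_j)$.
- The polynomials $P_{s+1}$ and $P_s+P_{s-1}$ have real simple zeros, none shared with $g$.

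Let $h$ be whichever of these last two polynomials has degree $s'$, scaled so that $\omega_j=1/(g'h)(\beta_j)$. Let $\gamma_l$ be its zeros, and put $z_{jl}=\gamma_l-\beta_j\ne0$.

We claim that every polynomial $p(b,z)=p_0(b)+zp_1(b)+z^2p_2(b,z)$ of degree at most $k$ satisfies
$$\int_0^1p_1(b)\,db=-\sum_{j,l}\frac{p(\beta_j,z_{jl})-p(\beta_j,0)}{z_{jl}^2\,g'(\beta_j)\,h'(\gamma_l)}.\tag{10}$$

The polynomial $p_2(\beta,\gamma-\beta)$ has degree at most $s+s'-3$. Each of its monomials therefore has degree at most $s-2$ in $\beta$, or at most $s'-2$ in $\gamma$. Lagrange interpolation gives $\sum_j\beta_j^a/g'(\beta_j)=0$ for $a\le s-2$, and similarly for $h$. So $p_2$ contributes nothing to the right side of (10).

By partial fractions, $-\sum_l1/(z_{jl}h'(\gamma_l))=1/h(\beta_j)$. So $p_1$ contributes $\sum_j\omega_jp_1(\beta_j)$, which equals the integral because $\deg p_1\le2s-1$. This proves (10).

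Apply (10) to $p(b,z)=\prod_{i=1}^n(b+z\,x_{i,f})$, for $n\le k$ and $f\in[F]$. Here $p_1=b^{n-1}\sum_ix_{i,f}$, so the left side is the mean of feature $f$. The right side is a linear combination of CP channels whose parameters and coefficients do not depend on $n$. It uses $ss'$ channels per feature, together with $s$ bias-only channels that all features share. The rank is at most $Fss'+s$. ∎
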